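# Near-Optimal Embedding Sizes for Minimum Regret in Streaming Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming recommender must decide how much embedding memory each user and item receives while it is still learning from them. Existing size search methods leave this decision to a controller, and they do not establish how large the embeddings must be for the recommender itself to have minimum regret. We answer this question for rating prediction with squared loss, against norm-bounded factorizations of any dimension. First, we define an explicit indicator from the frequency of an ID and the diversity of its partners. Then we give a grow-only method, **S**ampled **E**mbedding **G**rowth (**SEG**), whose sizes are bounded by this indicator. For every interaction graph and every price of memory, SEG attains the minimax trade-off between regret and memory up to a factor $T^{o(1)}$, where $T$ is the stream length. The matching lower bound holds for all algorithms. In particular, size about $\sqrt n$ suffices for an ID with $n$ interactions. With $N$ IDs and $M\ge N$ bits, the minimax regret for $N\le T\le N^2/9$ is $\sqrt{NT}+NT/M$ up to the same factor.

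## 1 Introduction

Streaming recommender systems learn from each interaction as it arrives. Most of their parameters are user and item embeddings, so the sizes of these embeddings govern both accuracy and memory cost.

Some IDs appear once and others millions of times, which has led to methods that choose a size for each ID [6, 9] and change it over time [10, 17]. He et al. [8] formulate this choice as regret minimization. Their method, DESS, keeps one embedding per ID and only ever enlarges it. They argue that the right size depends on both the frequency and the diversity of the ID's history.

Three questions remain open. First, the regret bound of [8] concerns the validation reward of a bandit controller, under a linear model for that reward. It bounds neither the loss of the recommender nor its memory. Second, the dependence on frequency and diversity is supported by experiments, without a formula or a lower bound. The sizing theory of Ginart et al. [6] treats limited data and limited memory separately and leaves their combination for future work. Third, online matrix prediction attains regret about $\sqrt{NT}$ on arbitrary streams [7], but it maintains a dense matrix over all IDs. It does not show whether small, incrementally trained embeddings can do as well.

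We settle these questions up to subpolynomial factors when both user and item embeddings are learned from scratch. The ratings and their order are arbitrary but fixed in advance. Our contributions are as follows:

- We define a size indicator $\kappa_v(\mu)$ for each ID $v$ and memory price $\mu\ge1$. Write $\Gamma_\mu=\sum_v\kappa_v(\mu)$.
- We show that SEG uses expected size at most $2\kappa_v(\mu)$ for every ID and has regret $T^{o(1)}\mu\Gamma_\mu$ (Theorem 1). Each interaction updates only its own user and item.
- We prove matching lower bounds on every interaction graph (Theorem 2). Up to a logarithm, regret $\Gamma_1$ is unavoidable, and any learner with fewer than $\Gamma_\mu$ bits has worst-case regret at least $\mu\Gamma_\mu$.

## 2 Related Work

**Embedding Size Search.** Neural input search [9] selects static sizes. AutoEmb [17] mixes several sizes, whereas ESAPN [10] and DESS [8] keep one size per ID and grow it. We follow the second scheme. Ginart et al. [6] derive optimal block dimensions for compressing a known matrix with known spectra. For training, they propose sizes proportional to a tuned power of popularity. Our sizes require no knowledge of the ratings.

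**Online Matrix Prediction.** Our comparators form the unit ball of the max-norm [13]. The algorithm of Hazan, Kale and Shalev-Shwartz [7] has regret $O(\sqrt{NT\log N})$ against this class. One can limit its persistent memory to about $M$ by storing the interactions and restarting every $M$ rounds. This gives regret about $T\sqrt{N/M}$ for $M\le T$, the best trade-off we know to follow from earlier work.

**Learning with Limited Memory.** Yun et al. [16] complete an approximately low-rank matrix in one pass, assuming randomly sampled entries and randomly ordered columns. Memory–regret trade-offs are also known for unstructured experts [12, 14]. Buzaglo et al. [4] recently obtained nearly optimal regret for online PCA in linear memory. Their setting has linear gains fixed in advance and no bound on the concentration of the iterate. Rating prediction needs control of individual entries, and its gradients depend on the learner's own predictions. We use online gradient boosting [3] for the second difficulty and develop a new base learner for the first.

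## 3 Preliminaries

This section specifies the prediction task and how memory is counted.

### 3.1 Streaming Recommendation

A stream consists of $T\ge16$ interactions $(u_t,i_t,y_t)$, each with a user, an item and a rating $y_t\in[-1,1]$. Users and items are called IDs, and $N$ of them appear. The learner knows $T$. In round $t$ it sees $(u_t,i_t)$, predicts $\hat y_t$, and then sees $y_t$. Its regret is

$$
R=\mathbb E\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_p\sum_{t=1}^T\big(\langle p_{u_t},p_{i_t}\rangle-y_t\big)^2. \tag{1}
$$

The infimum is over Euclidean embeddings of any dimension with $\|p_v\|\le1$ for every ID. The *interaction graph* $G$ is the multiset of pairs $(u_t,i_t)$, without order or ratings.

### 3.2 Dynamic Embedding Size Search

A size search method maintains an integer size $k_v$ for each ID. In our method, size $k_v$ means $O(k_v\log^3T)$ stored numbers, occupying $O(k_v\log^5T)$ bits. ID names have $O(\log T)$ bits.

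The lower bounds allow much more freedom. An *$M$-bit learner* keeps an arbitrary $M$-bit state between rounds. Its computations are unrestricted and may depend on $G$, the round number and a free random string.

## 4 Methodology

We first define the indicator, then give the search policy and the network it controls, and finally state the guarantees.

### 4.1 Embedding Size Indicator

Let $n_v$ be the number of interactions of $v$. Let $\tau_v(r)$ be the number left after deleting those with its $r$ most frequent partners. For a memory price $\mu\ge1$, define

$$
\kappa_v(\mu)=\min_{r=0,1,2,\dots}\left\{r+\frac{\tau_v(r)}{\mu(r+1)}\right\},\qquad \Gamma_\mu=\sum_v\kappa_v(\mu). \tag{2}
$$

Informally, size $r$ lets an ID memorize $r$ partners and incur excess loss $1/(r+1)$ on each remaining interaction. The indicator balances this loss against the cost of the size.

The indicator is at most the number of distinct partners. Put $x=\sqrt{n_v/\mu}$. Taking $r=\lfloor x\rfloor$ gives $\kappa_v(\mu)\le2x$. If no partner repeats and $n_v\ge\mu$, then

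$$
\tfrac13\sqrt{n_v/\mu}\le\kappa_v(\mu)\le2\sqrt{n_v/\mu}. \tag{3}
$$

For the lower bound, either $r\ge x/2$, or else $\tau_v(r)\ge n_v/2$ and $r+1\le3x/2$.

### 4.2 Sampling-based Search Policy

SEG never computes the indicator. Each ID keeps a list of partners, and its size $k_v$ is the length of that list. The growth rule combines sample-and-hold [5] with the decreasing increment probabilities of approximate counting [11].

For each power of two $b\le T$ there is an independent predictor called *block $b$*, defined in Section 4.3. An ID takes part only in blocks with $b\le k_v$.

**Algorithm 1: Sampled Embedding Growth (SEG)**

**Input:** horizon $T$ and memory price $\mu\ge1$.

**Initialize:** all lists are empty.

**Process:** for each interaction $(u,i,y)$:

1. If $u$ lists $i$ or $i$ lists $u$, predict the mean rating of this pair since it was first listed, or $0$ if there is none. Update the mean and end the round.
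2. Otherwise the round is *novel*. If $\min(k_u,k_i)=0$, predict $0$. If not, let $b$ be the largest power of two at most $\min(k_u,k_i)$. Predict the output of block $b$, clipped to $[-1,1]$, and train that block on the interaction.
3. Independently for each $v\in\{u,i\}$, append the other ID to the list of $v$ with probability $1/(\mu(k_v+1))$.

Ratings used in Step 1 are rounded toward zero to multiples of $1/T$.

### 4.3 Embedding Size Adaptive Network

Block $b$ consists of $b$ independent *units*. All units use the parameters

$$
\begin{gathered}
\sigma=2\log_2T+1,\qquad L=\left\lceil\sqrt{\ln T/\ln\sigma}\right\rceil,\qquad m=\lceil144\ln T\rceil,\\
\rho=(8\sigma^3)^LT^{3/L},\qquad A=10\rho L\sigma^3,\qquad \Lambda=12A^2.
\end{gathered}
$$

Thus $\Lambda=\exp\big(O(\sqrt{\log T\log\log T})\big)=T^{o(1)}$.

#### 4.3.1 Unit Inference and Update

A unit has $L$ towers, and tower $q$ has $q$ layers. Each layer uses $S=2\log_2b+1\le\sigma$ time scales. For each ID $v$ it has seen, the unit stores a visit counter and accumulators

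$$
e_v^{q,j,s}\in\mathbb R^m\qquad(1\le j\le q\le L,\quad 0\le s<S),
$$

all initially zero. For $v\in\{u,i\}$, let $\bar v$ be the other ID of the current interaction.

**Read.** For both IDs and every $q$, draw $x_v^{q,0}$ afresh and uniformly from $\{\pm m^{-1/2}\}^m$. Set $x_v^{q,j}=\sum_se_v^{q,j,s}$ for $j\ge1$. With $\Pi$ the projection onto the ball of radius $2\sigma$, output

$$
o=2\rho\sum_{q=1}^L\ \sum_{v\in\{u,i\}}\big\langle x_v^{q,q},\,\Pi x_{\bar v}^{q,q-1}\big\rangle. \tag{4}
$$

**Update.** On receiving feedback $g\in[-1,1]$, increment both visit counters. For both IDs and all indices, set

$$
e_v^{q,j,s}\leftarrow e_v^{q,j,s}+\frac gb\,x_{\bar v}^{q,j-1}. \tag{5}
$$

**Reset.** Tower $q$ *overflows* at $v$ if now $\max_s\|e_v^{q,q,s}\|>1$. After determining all overflows, set $e_v^{q,j,s}$ to zero if some tower $q'\le j$ overflows at $v$, or if $2^s$ divides the visit count of $v$.

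The resets ensure that $\|x_v^{q,q}\|\le\sigma$ at every read. Hence $|o|\le8\rho L\sigma^2\le A$.

Each layer takes gradient steps using the partner's previous layer as features. An overflow shows that the unit has earned reward $\sum g\,o$. Conversely, we will show that a comparator with large reward forces many overflows. Overflow resets in the lower layers of a tower are decided only by shorter towers. This separation of randomness is in the spirit of sketch switching [2].

#### 4.3.2 Combining the Units

We combine the units by the convex-hull boosting rule of Beygelzimer et al. [3, Algorithm 2]. If their outputs are $o^1,\dots,o^b$, set

$$
\hat y^0=0,\qquad \hat y^r=(1-\alpha_r)\hat y^{r-1}+\alpha_ro^r,\qquad \alpha_r=\frac2{r+1}.
$$

The block outputs $\hat y^b$. Given a loss function $\ell$, unit $r$ receives the feedback $-\ell'(\hat y^{r-1})$, rounded toward zero to a multiple of $1/b$.

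SEG uses $\ell_t(a)=\phi(a-y_t)/4$, where $\phi(x)=x^2$ for $|x|\le2$ and $\phi(x)=4|x|-4$ otherwise. The squared loss of the clipped output is at most $4\ell_t(\hat y^b)$. The squared loss of any $f\in[-1,1]$ equals $4\ell_t(f)$. Squared-loss regret is therefore at most four times the regret for $\ell_t$.

### 4.4 Theoretical Analysis

The two lemmas also allow preferences to drift.

**Definition 1 (Embedding Variation).** A drifting comparator assigns a vector of norm at most one to each appearance of each ID. Its prediction $f_t$ is the inner product of the two vectors in round $t$. Its variation $P$ is the sum, over all IDs, of the distances between their vectors at consecutive appearances. The comparators in (1) have $P=0$.

**Assumption 1 (Oblivious Stream).** The input sequence and the comparator are fixed before the learner draws its randomness.

**Lemma 1.** *Run a unit of block $b$ on $n\le T$ interactions among $N$ IDs, with any fixed feedback sequence $g_t\in[-1,1]$. For every comparator of variation $P$,*

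$$
\mathbb E\sum_tg_t(f_t-o_t)\le A\big(b(N+P)+2n/b\big).
$$

**Lemma 2.** *Run block $b$ on $n\le T$ interactions among $N$ IDs. Let the losses $\ell_t:\mathbb R\to\mathbb R$ be convex, with $|\ell_t'|\le1$ and $\ell_t'$ 1-Lipschitz. For every comparator of variation $P$,*

$$
\mathbb E\sum_t\big(\ell_t(\hat y_t^b)-\ell_t(f_t)\big)\le\Lambda\big(b(N+P)+n/b\big).
$$

**Theorem 1.** *For every stream and every $\mu\ge1$, SEG satisfies*

$$
R\le34\Lambda\mu\Gamma_\mu,\qquad \mathbb E\,k_v\le2\kappa_v(\mu)\quad\text{for every ID }v,
$$

*where $k_v$ is the final size. Moreover, $\sum_vk_v\le2\Gamma_\mu+\log_2(1/\delta)$ with probability at least $1-\delta$.*

**Theorem 2.** *Let $\lambda=512\log_2(2T)$. Fix any interaction graph $G$ and any $\mu\ge1$.*

*(a) Every learner has regret at least $\Gamma_1/\lambda$ on some stream with graph $G$.*

*(b) Every $M$-bit learner with $M\le\Gamma_\mu/\lambda$ has regret at least $\mu\Gamma_\mu/\lambda$ on some stream with graph $G$.*

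For comparison with (b), SEG can be given a hard memory cap. Stop it if its total size would exceed $2\Gamma_\mu+\log_2T$, and predict zero afterwards. This adds at most one to the regret.

**Corollary 1.** *If an $M$-bit learner has regret at most $R$ on all streams with graph $G$, then*

$$
R\,(M+N)\ge\frac{\Gamma_1^2}{16\lambda^2}.
$$

At $\mu=1$, SEG thus has near-minimax regret on every graph. Every learner with near-minimax regret needs about the same total memory, up to a factor $T^{o(1)}$ and one bit per ID.

**Corollary 2.** *Let $N\le T\le N^2/9$ and $M\ge N$. The minimax regret of $M$-bit learners over streams with at most $N$ IDs is*

$$
T^{\pm o(1)}\left(\sqrt{NT}+\frac{NT}{M}\right).
$$

All proofs are in Appendix B.

## 5 Results and Analysis

Our results are theoretical, and we report no experiments. We use them to answer four questions.

**RQ1: Is frequency enough to determine the size?** No. Give each of $N$ IDs frequency $d\le N/2$. A perfect matching repeated $d$ times has $\Gamma_1\le N$, whereas a $d$-regular graph without repeated pairs has $\Gamma_1\ge N\sqrt d/3$. This supports the thesis of [8]. Here diversity means the spread of interactions over partners, so no item features are needed.

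**RQ2: Which power of frequency is right when pairs do not repeat?** The square root. By (3), minimax regret and the memory needed to attain it are both governed by $\sum_v\sqrt{n_v}$. For the power-law rule of [6], this identifies $1/2$ as the worst-case exponent for our comparator class.

**RQ3: How much memory is saved?** Table 1 compares the guarantees in the range of Corollary 2.

*Table 1: Worst-case guarantees, omitting factors $T^{o(1)}$.*

| Method | Memory for regret $\sqrt{NT}$ | Regret with $M$ bits |
|---|---|---|
| Matrix prediction [7] with restarts | $T$ | $\sqrt{NT}+T\sqrt{N/M}$ |
| This work | $\sqrt{NT}$ | $\sqrt{NT}+NT/M$ |
| Lower bound | $\sqrt{NT}$ | $\sqrt{NT}+NT/M$ |

**RQ4: Are drift and other losses covered?** They are covered by a single block. Given a variation budget $P$ with $N+P\le T$, choose the largest power of two $b\le\sqrt{T/(N+P)}$. Lemma 2 gives dynamic regret at most $3\Lambda\sqrt{(N+P)T}$. This includes the logistic loss used in click prediction.

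## 6 Conclusion

We determined the trade-off between embedding memory and regret on every interaction graph, up to subpolynomial factors. An indicator of frequency and diversity describes the trade-off, and a grow-only policy attains it.

The factor $\Lambda$ is large at practical stream lengths, and we do not know whether it can be made polylogarithmic. The lower bounds concern total memory under worst-case order and ratings, so particular streams may need less. Streams that react to the recommender's predictions remain to be studied.

## References

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*, 2003.

[2] O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. *PODS*, 2020.

[3] A. Beygelzimer, E. Hazan, S. Kale, H. Luo. Online gradient boosting. *NeurIPS*, 2015.

[4] G. Buzaglo, D. Garber, E. Hazan, O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.

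[5] C. Estan, G. Varghese. New directions in traffic measurement and accounting. *SIGCOMM*, 2002.

[6] A. Ginart, M. Naumov, D. Mudigere, J. Yang, J. Zou. Mixed dimension embeddings with application to memory-efficient recommendation systems. *ISIT*, 2021.

[7] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

[8] B. He, X. He, R. Zhang, Y. Zhang, R. Tang, C. Ma. Dynamic embedding size search with minimum regret for streaming recommender system. *CIKM*, 2023.

[9] M. Joglekar et al. Neural input search for large scale recommendation models. *KDD*, 2020.

[10] H. Liu, X. Zhao, C. Wang, X. Liu, J. Tang. Automated embedding size search in deep recommender systems. *SIGIR*, 2020.

[11] R. Morris. Counting large numbers of events in small registers. *CACM*, 1978.

[12] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

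[13] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[14] V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.

[15] S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

[16] S.-Y. Yun, M. Lelarge, A. Proutiere. Streaming, memory limited matrix completion with noise. arXiv:1504.03156, 2015.

[17] X. Zhao et al. AutoEmb: Automated embedding dimensionality search in streaming recommendations. *ICDM*, 2021.

## A Notations

| Symbol | Meaning |
|---|---|
| $T,\ N,\ M$ | Stream length, number of IDs, memory in bits |
| $n_v,\ \tau_v(r)$ | Frequency of $v$, and its count outside the top $r$ partners |
| $\mu,\ \kappa_v,\ \Gamma_\mu$ | Memory price, size indicator, sum of indicators |
| $k_v,\ b$ | Size of an ID, size of a block |
| $L,\ m,\ S$ | Depth, width and number of time scales of a unit |
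| $P$ | Variation of a comparator |
| $\Lambda,\ \lambda$ | Overhead factors in the upper and lower bounds |

## B Theorem Proof

### B.1 Proof of Lemma 1

**Step 1: The unit as a product of matrices.** Each interaction has two *slots*, one at its user and one at its item. For a slot $h$, let $\bar h$ be the other slot and $g_h$ the feedback of that interaction. Number the slots of each ID $1,2,\dots$ in time order. An *interval* is a set of consecutive slots of one ID.

A *field* $z$ assigns a Euclidean row vector $z_h$ to each slot. Write

$$
z(I)=\sum_{h\in I}z_h,\qquad \langle z,z'\rangle=\sum_h\langle z_h,z'_h\rangle,\qquad \|z\|^2=\langle z,z\rangle.
$$

The values $x^{q,j}$ read by the unit form a field, as does the comparator $p$.

For $0\le j\le L$, define a partition $\mathcal P_j$ into intervals. Cut after every slot whose number is divisible by $b^2$, and after every slot at which some tower $q\le j$ overflows. Then $\mathcal P_j$ refines $\mathcal P_{j-1}$. Obtain $\mathcal P_j^s$ by also cutting after multiples of $2^s$, and call its members *runs*.

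Define $2n\times2n$ matrices by

$$
(Jz)_h=g_hz_{\bar h},\qquad
(K_jz)_h=\frac1b\sum_{s=0}^{S-1}\ \sum_{\substack{h'<h\\ h',h\text{ in one run of }\mathcal P_j^s}}z_{h'}.
$$

The matrix $J$ is symmetric, $\|Jz\|\le\|z\|$, and $\langle p,Jp\rangle=2\sum_tg_tf_t$. Let $X^0$ be the identity and $X^j=K_jJX^{j-1}$. The update and reset rules give

$$
x^{q,j}=K_jJx^{q,j-1}=X^jx^{q,0}. \tag{6}
$$

Expanding the square on each run gives

$$
2b\langle z,K_jz\rangle=\sum_s\sum_{I\in\mathcal P_j^s}\|z(I)\|^2-S\|z\|^2. \tag{7}
$$

**Step 2: A norm that decreases under resets.** Let $|z|_j^2$ be the maximum of $\sum_I\|z(I)\|^2$ over families of disjoint intervals, each contained in a member of $\mathcal P_j$. Put $W=|\mathcal P_L|+P$. For $1\le j\le L$ we claim

$$
\|z\|\le|z|_j\le|z|_{j-1}\le b\|z\|, \tag{8}
$$

$$
|\langle z',K_jz\rangle|\le\frac{\sigma^2}{b}\,|z'|_j\,|z|_j, \tag{9}
$$

$$
|z|_j^2\le4\sigma b\langle z,K_jz\rangle+2\sigma^2\|z\|^2, \tag{10}
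$$

$$
|\langle p,z\rangle|\le2\sqrt W\,|z|_L. \tag{11}
$$

The three inequalities in (8) follow from singleton intervals, refinement, and Cauchy–Schwarz on intervals of length at most $b^2$.

For (9) and (10) we use the classical Rademacher–Menshov dyadic decomposition. Suppose $h'<h$ share a run at scale $s$. There is a unique $s'<s$ such that they share a run at scale $s'+1$ but not at scale $s'$. That run splits into two runs $I^-<I^+$ at scale $s'$. Therefore

$$
\langle z',K_jz\rangle=\frac1b\sum_s\sum_{s'<s}\ \sum_{(I^-,I^+)}\langle z'(I^+),z(I^-)\rangle.
$$

By Cauchy–Schwarz, each innermost sum has absolute value at most $|z'|_j|z|_j$. This proves (9).

An interval inside a member of $\mathcal P_j$ is a disjoint union of at most $2S$ dyadic intervals, each of which is a run. Disjoint intervals use distinct runs. Hence $|z|_j^2\le2\sigma\sum_s\sum_{I\in\mathcal P_j^s}\|z(I)\|^2$, and (7) gives (10).

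For (11), scan each member of $\mathcal P_L$ and start a new interval whenever the next step would raise the variation of $p$ in the current interval above one. Each extra cut uses more than one unit of variation, so there are at most $W$ intervals. On such an interval $I=\{h_1,\dots,h_d\}$, summation by parts gives

$$
\sum_{h\in I}\langle p_h,z_h\rangle=\langle p_{h_1},z(I)\rangle+\sum_{a=2}^d\big\langle p_{h_a}-p_{h_{a-1}},\,z(\{h_a,\dots,h_d\})\big\rangle.
$$

Its absolute value is at most $2\|z(I')\|$ for some suffix $I'$ of $I$. Summing and applying Cauchy–Schwarz proves (11).

**Step 3: Bounded rows limit the comparator's reward.** We prove the deterministic implication

$$
\text{all rows of }X^L\text{ have norm at most }\sqrt2\,\sigma
\quad\Longrightarrow\quad
\sum_tg_tf_t\le\rho bW. \tag{12}
$$

The argument adapts the log-convexity of power iteration to the non-symmetric, layer-dependent matrices $K_j$. Propagate the comparator backwards:

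$$
w_{L+1}=p,\qquad z_j=Jw_{j+1}\quad(0\le j\le L),\qquad w_j=K_j^\top z_j\quad(1\le j\le L).
$$

Set $a_j=|z_j|_j/b$ for $0\le j\le L$, and $a_{L+1}=\sqrt W$. For $1\le j\le L$ and every field $z$,

$$
|\langle w_{j+1},z\rangle|\le\sigma^2a_{j+1}|z|_j. \tag{13}
$$

This follows from (11) when $j=L$, and from (9) and (8) otherwise.

Taking $z=w_{j+1}$ in (13) and using (8) yields

$$
\|z_j\|\le\|w_{j+1}\|\le\sigma^2b\,a_{j+1}.
$$

The symmetry of $J$, followed by (13) and (8), yields

$$
\langle z_j,K_jz_j\rangle=\langle w_j,Jw_{j+1}\rangle=\langle z_{j-1},w_{j+1}\rangle\le\sigma^2b\,a_{j+1}a_{j-1}.
$$

Substituting both bounds into (10), we obtain

$$
a_j^2\le4\sigma^3a_{j+1}a_{j-1}+2\sigma^6a_{j+1}^2\qquad(1\le j\le L). \tag{14}
$$

Suppose the conclusion of (12) fails. Then $\langle p,z_L\rangle>2\rho bW$, so (11) gives $a_L>\rho a_{L+1}>0$. Write $c=8\sigma^3$ and $\gamma=T^{3/L}$, so that $\rho=c^L\gamma$.

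If $j\ge1$ and $a_j>c^j\gamma a_{j+1}>0$, the last term of (14) is at most $a_j^2/2$. It follows that

$$
a_{j-1}\ge\frac{a_j^2}{c\,a_{j+1}}>c^{j-1}\gamma a_j.
$$

Downward induction gives $a_0>\gamma^La_L=T^3a_L$.

On the other hand, $z_0=(X^L)^\top z_L$, and the row bound gives $\|X^L\|_F\le2\sigma\sqrt T$. By (8),

$$
a_0\le\|z_0\|\le2\sigma\sqrt T\,\|z_L\|\le2\sigma\sqrt T\,b\,a_L\le T^3a_L,
$$

since $b\le T$ and $T\ge16$. This contradiction proves (12).

**Step 4: The rows are bounded with high probability.** We use the following case of [1]. For a fixed row vector $\xi$ and an $m$-column matrix $\Xi$ of independent uniform entries $\pm m^{-1/2}$,

$$
\tfrac12\|\xi\|^2\le\|\xi\Xi\|^2\le\tfrac32\|\xi\|^2 \tag{15}
$$

fails with probability at most $2e^{-m/24}$.

By induction, $\mathcal P_q$ depends only on the randomness of towers $1,\dots,q$. Indeed, the evolution of tower $q$, including its overflows, is determined by $x^{q,0}$ and $\mathcal P_0,\dots,\mathcal P_{q-1}$. Thus $X^{q-1}$ is independent of $x^{q,0}$.

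For each $q$, apply (15) with $\Xi=x^{q,0}$ to all rows of $X^{q-1}$ and to the sums of rows of $JX^{q-1}$ over *all* intervals. These are at most $4T^2$ vectors. The event $\mathcal E$ that all the estimates hold has failure probability at most $8LT^{-4}\le T^{-2}$.

Assume $\mathcal E$. Each row of $X^q$ is a sum of $S$ vectors, each equal to zero or to $1/b$ times one of these interval sums. Their images under $x^{q,0}$ are the accumulators $e^{q,q,s}$ at a read, which have norm at most one. So every row of $X^q$ has norm at most $\sqrt2\,\sigma$, and (12) applies.

The upper estimate in (15) now gives $\|x_h^{q,q-1}\|\le\sqrt3\,\sigma$ for all $q,h$. In particular, the projection in (4) has no effect.

**Step 5: The reward pays for the overflows.** Let $F$ count overflows over all towers and slots, and put $z^q=Jx^{q,q-1}$. An overflow of tower $q$ ends a run $I$ of some $\mathcal P_q^s$ with $\|z^q(I)\|>b$. On $\mathcal E$ we also have $\|z^q\|^2\le8\sigma^2n$. Hence (4), (6) and (7) give

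$$
\sum_tg_to_t=2\rho\sum_q\langle z^q,K_qz^q\rangle\ge\rho bF-8\rho L\sigma^3n/b.
$$

Since $|\mathcal P_L|\le N+2n/b^2+F$, (12) gives

$$
\sum_tg_tf_t\le\rho b(N+P)+2\rho n/b+\rho bF.
$$

The terms in $F$ cancel. On $\mathcal E$, therefore, $\sum_tg_t(f_t-o_t)\le A(b(N+P)+n/b)$. Outside $\mathcal E$ this sum is at most $2An$, which contributes at most $2An/T^2\le An/b$ to its expectation. ∎

### B.2 Proof of Lemma 2

We follow the Frank–Wolfe analysis of [3], accounting for randomness and rounding. Let $\Delta_r=\mathbb E\sum_t(\ell_t(\hat y_t^r)-\ell_t(f_t))$. All outputs and comparator predictions have absolute value at most $A$. Smoothness gives

$$
\ell_t(\hat y_t^r)\le\ell_t(\hat y_t^{r-1})+\alpha_r\ell_t'(\hat y_t^{r-1})(o_t^r-\hat y_t^{r-1})+2\alpha_r^2A^2.
$$

Let $g_t^r$ be the feedback to unit $r$. Convexity and the rounding error of at most $1/b$ give

$$
\ell_t'(\hat y_t^{r-1})(o_t^r-\hat y_t^{r-1})\le\ell_t(f_t)-\ell_t(\hat y_t^{r-1})+g_t^r(f_t-o_t^r)+2A/b.
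$$

The entire sequence $g^r$ is determined by the input and units $1,\dots,r-1$. Lemma 1 therefore applies after conditioning on those units. With $Q=A(b(N+P)+4n/b)$,

$$
\Delta_r\le(1-\alpha_r)\Delta_{r-1}+\alpha_rQ+2\alpha_r^2A^2n.
$$

Multiplying by $r(r+1)$ gives $r(r+1)\Delta_r\le(r-1)r\Delta_{r-1}+2rQ+8A^2n$. Summing over $r\le b$ yields

$$
\Delta_b\le Q+\frac{8A^2n}{b+1}\le\Lambda\big(b(N+P)+n/b\big).\qquad∎
$$

### B.3 Proof of Theorem 1

**Sizes.** Implement Step 3 of Algorithm 1 with independent uniform variables $U_{t,v}\in[0,1]$, growing when $U_{t,v}\le1/(\mu(k_v+1))$. Fix $v$ and a minimizer $r$ in (2).

At most $r$ increments occur while $k_v<r$. At most $r$ come from its top $r$ partners, because a partner is appended at most once. Every other increment occurs at one of the remaining $\tau_v(r)$ interactions and requires $U_{t,v}\le1/(\mu(r+1))$. Thus

$$
k_v\le2r+Y_v,
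$$

where the $Y_v$ are independent binomial variables with $\mathbb EY_v=\kappa_v(\mu)-r$. This proves $\mathbb Ek_v\le2\kappa_v(\mu)$.

Also $\mathbb E2^{Y_v}\le e^{\mathbb EY_v}\le2^{2\mathbb EY_v}$, so $\mathbb E2^{\sum_vk_v}\le2^{2\Gamma_\mu}$. Markov's inequality gives the tail bound.

**Regret.** Let $k_{\rm tot}=\sum_vk_v$ at the end of the stream. In a novel round, define

$$
\zeta_t=\frac1{k_{u_t}+1}+\frac1{k_{i_t}+1}
$$

using the sizes before the round, and let $Z$ be the sum of these terms. The conditional expected growth in that round is $\zeta_t/\mu$. Hence $\mathbb EZ=\mu\,\mathbb Ek_{\rm tot}$.

Fix a comparator and condition on all $U_{t,v}$. This fixes the substream sent to each block. There are three kinds of rounds.

*Rounds sent to a block.* Suppose block $b$ receives $T_b$ rounds involving $N_b$ IDs. By Lemma 2, its squared-loss regret is at most $4\Lambda(bN_b+T_b/b)$. An ID uses only powers of two at most its size, so $\sum_bbN_b\le2k_{\rm tot}$. Every round sent to block $b$ has $1/b\le2\zeta_t$.

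*Novel rounds with a size-zero ID.* Each has regret at most $1\le\zeta_t$. Together, all novel rounds therefore contribute at most $8\Lambda(k_{\rm tot}+Z)$.

*Rounds on listed pairs.* Let $y_1,y_2,\dots$ be the ratings of one pair in these rounds, with running means $\bar y_j$ and $\bar y_0=0$. The loss of the best constant increases at step $j$ by $\frac{j-1}{j}(y_j-\bar y_{j-1})^2$. The running mean thus has regret

$$
\sum_j\frac{(y_j-\bar y_{j-1})^2}{j}\le4(1+\ln T).
$$

Rounding adds at most $4$. There are at most $k_{\rm tot}$ listed pairs, so they contribute at most $\Lambda k_{\rm tot}$.

Taking expectations,

$$
R\le9\Lambda\,\mathbb Ek_{\rm tot}+8\Lambda\,\mathbb EZ\le17\Lambda\mu\,\mathbb Ek_{\rm tot}\le34\Lambda\mu\Gamma_\mu.\qquad∎
$$

### B.4 Proof of Theorem 2

Put $\Gamma'=\Gamma_\mu/(4\log_2(2T))$, so that $\Gamma'/128=\Gamma_\mu/\lambda$.

**Step 1: Finding independent parameters in $G$.** Take a set $V$ of IDs on one side and color the other side with $r$ colors. A *cell* $(v,c)$ consists of the interactions of $v\in V$ with partners of color $c$. We will find $C$ cells, each with at least $\nu\ge1$ interactions, such that

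$$
C\ge\Gamma'/32,\qquad \nu C/r\ge\mu\Gamma'/64. \tag{16}
$$

If $n_v\ge\mu$, let $r_v\ge1$ be the largest integer with $\tau_v(r_v-1)\ge\mu r_v^2$. Maximality gives $\tau_v(r_v)<\mu(r_v+1)^2$, so $\kappa_v(\mu)\le2r_v+1$.

Group these IDs by side and by the dyadic range of $r_v$. Group the remaining IDs by side and by the dyadic range of $n_v$. There are at most $4\log_2(2T)$ groups. Choose a group $V$ whose indicators sum to at least $\Gamma'$.

*Case 1: $n_v<\mu$ and $\nu\le n_v<2\nu$ on $V$.* Take $r=1$ and $C=|V|$. Since $\kappa_v(\mu)\le n_v/\mu\le\min(1,2\nu/\mu)$, (16) holds.

*Case 2: $r\le r_v<2r$ on $V$.* Here $\kappa_v(\mu)<4r$, so $|V|r\ge\Gamma'/4$. Let $n_{vw}$ be the multiplicity of a pair and set $\omega_{vw}=\min(n_{vw},\mu r)$. Then

$$
\sum_w\omega_{vw}\ge\mu r^2.
$$

This is immediate if at least $r$ partners have multiplicity at least $\mu r$. Otherwise it follows from $\tau_v(r-1)\ge\mu r^2$.

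Color the other side independently and uniformly with $r$ colors. The total $\omega$-weight $Y$ of a cell satisfies $\mathbb EY\ge\mu r$ and $\operatorname{Var}Y\le\mu r\,\mathbb EY\le(\mathbb EY)^2$. The Paley–Zygmund inequality gives $\Pr(Y\ge\mu r/2)\ge1/8$. Some coloring therefore has $C\ge|V|r/8$ cells with at least $\nu=\lceil\mu r/2\rceil$ interactions. Again (16) holds.

In either case, number the selected cells $1,\dots,C$. For any $\theta\in[-1,1]^C$, some comparator predicts $\theta_j/\sqrt r$ throughout cell $j$. To construct it, give each ID of color $c$ the $c$-th basis vector of $\mathbb R^r$. If cell $j$ is $(v,c)$, give $v$ the value $\theta_j/\sqrt r$ in coordinate $c$. Set all other coordinates to zero. Every vector has norm at most one.

Order the stream so that it begins with $\nu$ *sweeps*, each containing one interaction from each selected cell in order. All remaining interactions come last and are rated exactly as the comparator predicts.

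**Step 2: Proof of (a).** We use the standard random-label argument. Take $\mu=1$. Only Case 2 occurs, and $r/2\le\nu\le r$.

Give the interactions in the sweeps independent uniform ratings $\pm1$. Any learner has expected loss at least $\nu C$ on them. Let $s_j$ be the sum of these ratings in cell $j$, and choose $\theta_j=\pm\frac12$ with $\theta_js_j\ge0$. The comparator's loss on that cell is

$$
\nu-\frac{|s_j|}{\sqrt r}+\frac{\nu}{4r}.
$$

Khinchin's inequality [15] gives $\mathbb E|s_j|\ge\sqrt{\nu/2}\ge\sqrt r/2$. The expected regret is therefore at least $C/4\ge\Gamma_1/\lambda$. Some fixed choice of ratings attains this bound.

**Step 3: Proof of (b).** Draw $\theta$ uniformly from $\{\pm1\}^C$ and rate every interaction as the comparator predicts. Its loss is zero. Condition on the learner's random string, and let $\Phi$ be its state at the start of a sweep.

The learner's prediction on cell $j$ in this sweep is a function of $(\Phi,\theta_{<j})$. Put $\beta_j=\mathbb E[\theta_j\mid\Phi,\theta_{<j}]$. A sign with mean $\beta$ has entropy at most $1-\beta^2/2$ bits, so

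$$
C-M\le H(\theta\mid\Phi)=\sum_jH(\theta_j\mid\Phi,\theta_{<j})\le C-\tfrac12\sum_j\mathbb E\beta_j^2.
$$

Conditional expectation minimizes squared error. The expected loss in the sweep is thus at least

$$
\frac1r\sum_j(1-\mathbb E\beta_j^2)\ge\frac{C-2M}{r}\ge\frac C{2r},
$$

because $M\le\Gamma'/128\le C/4$. Summing over the sweeps and using (16) gives regret at least $\mu\Gamma_\mu/\lambda$. Some fixed $\theta$ attains this bound. ∎

### B.5 Proof of Corollary 1

Let $r$ minimize (2) at price $\mu$, and put $r'+1=\lceil\sqrt\mu\rceil(r+1)$. Using $r'$ at price one gives $\kappa_v(1)\le2\sqrt\mu\,(\kappa_v(\mu)+1)$. Hence

$$
\Gamma_\mu\ge\frac{\Gamma_1}{2\sqrt\mu}-N.
$$

Let $B=\lambda M+N$. If $\Gamma_1\le4B$, Theorem 2(a) gives $RB\ge\Gamma_1^2/(4\lambda)$.

Otherwise take $\sqrt\mu=\Gamma_1/(4B)>1$. Then $\Gamma_\mu\ge2B-N\ge B\ge\lambda M$, and Theorem 2(b) gives $RB\ge\mu B^2/\lambda=\Gamma_1^2/(16\lambda)$.

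In both cases, $B\le\lambda(M+N)$ finishes the proof. ∎

### B.6 Proof of Corollary 2

For the upper bound, choose a constant $c_0$ such that block $b$ uses at most $c_0Nb\log^5T$ bits. Run a single block, with $b$ the largest power of two at most

$$
\min\left\{\sqrt{T/N},\ \frac{M}{c_0N\log^5T}\right\}.
$$

Lemma 2 gives the claim. If this minimum is below one, predict zero, which has regret at most $T\le c_0(\log^5T)\,NT/M$.

For the lower bound, take $\lfloor N/2\rfloor\ge N/3$ users and equally many items. Since $T\le N^2/9$, there is a graph with $T$ distinct pairs whose user frequencies differ by at most one. Each user has frequency at least $T/N$, so (3) gives $\Gamma_1\ge\sqrt{NT}/9$. Theorem 2(a) yields regret $\Omega(\sqrt{NT}/\lambda)$. Since $M\ge N$, Corollary 1 yields regret $\Omega(NT/(M\lambda^2))$. ∎

## C Implementation Details

A unit stores $O(L^2Sm)=O(\log^3T)$ numbers per ID. Its feedback is a multiple of $1/b$, and each accumulator sums at most $b^2$ updates. Induction on (5) shows that the coordinates of $\sqrt m\,b^{2j}e_v^{q,j,s}$ are integers of absolute value at most $(\sigma b^3)^j$. They can therefore be stored exactly in $O(L\log T)$ bits each. The random vectors are discarded after each round.

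An ID of size $k_v$ belongs to at most $2k_v$ units, allocated on first use. Each of its list entries holds a name, a count and a sum of rounded ratings in $O(\log T)$ bits. The total is $O(k_v\log^5T)$ bits, and an ID of size zero stores nothing. Apart from table lookups, a round takes $O\big((1+\min(k_u,k_i))\log^3T\big)$ arithmetic operations.
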